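# Tight Bounds for PAC Multiple Arm Identification from a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Chen and Li (2014) showed that choosing $K\le n/2$ of $n$ bandit arms with aggregate regret at most $\epsilon$ and confidence $1-\delta$ takes $\Theta(\frac n{\epsilon^2}(1+\frac{\ln(1/\delta)}K))$ samples. We determine how far this bound improves when the algorithm starts from a candidate set of $K$ arms with regret at most $r$. The algorithm must remain correct even if the candidate is bad. For rewards in $[0,1]$, $K\le n/2$ and $\epsilon,\delta\le0.01$, we find the optimal expected number of samples for every $r$, up to absolute constants.

For constant $\delta$ and large $K$, the answer in units of $n/\epsilon^2$ is $1/K$ when $r$ is a constant factor below $\epsilon$, and $1$ when $r$ is a constant factor above it. At $r=\epsilon$ it is $((\ln K)/K)^{1/3}$. There the candidate is already a valid answer, yet our optimal algorithm improves it before checking it. We also determine the price of not knowing $r$, which for constant $\delta$ is a factor $\Theta(\ln\ln K)$. The lower bounds hold for Bernoulli arms and all adaptive algorithms.

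## 1 Introduction

Consider $n$ arms, where arm $i$ produces independent rewards in $[0,1]$ with unknown mean $\theta_i$. Call a set of $K$ arms a *pool*, and write $\theta(S)=\sum_{i\in S}\theta_i$. Zhou et al. (2014) measure a pool $T$ by its *aggregate regret*
$$\mathcal L_T=\frac1K\Big(\max_{|S|=K}\theta(S)-\theta(T)\Big).$$
An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it returns a pool with $\mathcal L_T\le\epsilon$ with probability at least $1-\delta$. Throughout, $K\le n/2$ and $0<\epsilon,\delta\le0.01$, and all implied constants are absolute. Put
$$\ell=\ln(1/\delta),\qquad \lambda=\ell/K .$$
Their algorithm OptMAI uses $O((1+\lambda)n/\epsilon^2)$ samples, which is optimal in the worst case.

In their crowdsourcing application, arms are workers and samples are paid test questions. A requester who has run such a job before already has a pool of workers, probably a good one. How much testing does that save?

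Formally, the algorithm receives a pool $T_0$ and a number $r\ge0$. It must be $(\epsilon,\delta)$-PAC on all instances. Its *cost* is its largest expected number of samples over instances with $\mathcal L_{T_0}\le r$. Let $Q^*(r)$ be the infimum of the achievable costs.

To state the answer, write $r=(1+u)\epsilon$ and $\psi(g)=\ln(e/g)/g^2$. For $\lambda\le1$, let $\kappa\in(0,1]$ solve $\lambda\psi(\kappa)=\kappa$. Since $1\le\ln(e/\kappa)\le1/\kappa$, we have
$$\lambda^{1/3}\le\kappa\le\lambda^{1/4},\qquad\text{and so}\qquad\kappa=\Theta\big((\lambda\ln(e/\lambda))^{1/3}\big).$$
Define
$$\Phi(u)=\begin{cases}\lambda\ln(e/|u|)/u^2,&-1\le u\le-\kappa,\\ \kappa,&|u|\le\kappa,\\ \min\{u,1\},&u\ge\kappa.\end{cases}\tag{1}$$
This function is continuous and nondecreasing, and runs from $\lambda$ to $1$. For $\lambda>1$, set $\Phi=\lambda$.

Our results are the following.

1. **Sections 3 and 4.** We give a PAC algorithm of cost $O(\Phi(u)\,n/\epsilon^2)$. On no instance does it exceed the bound of OptMAI by more than a constant factor.

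2. **Sections 5.1 and 5.2.** We prove a matching lower bound for Bernoulli arms. Hence
$$Q^*(r)=\Theta\Big(\frac n{\epsilon^2}\,\Phi\Big(\frac r\epsilon-1\Big)\Big)\qquad\text{for every }r\ge0 .$$
The two terms of the worst-case bound thus behave differently. The term $\lambda n/\epsilon^2$ remains even when $T_0$ is optimal. The term $n/\epsilon^2$ disappears when $r\le0.99\epsilon$ and returns in full when $r\ge1.01\epsilon$.

3. **Sections 4 and 5.3.** Let $\lambda\le1$. An algorithm that is not told $r$ can come within a factor $O(\Gamma)$ of $Q^*(r)$ for all $r$ at once, where
$$\Gamma=1+\frac{\ln\ln(e/\lambda)}{\ell}.$$
No factor of smaller order is possible.

The cube root comes from a trade-off. In units of $n/\epsilon^2$, lowering the regret of a pool by $g\epsilon$ costs about $g$. Certifying a pool whose regret is $g\epsilon$ below the target costs about $\lambda\psi(g)$. The two costs balance at $g=\kappa$. The lower bound needs instances on which both tasks are hard at once, however the algorithm interleaves them.

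## 2 Related Works

For $K=1$, the worst-case complexity is due to Even-Dar et al. (2006) and Mannor & Tsitsiklis (2004). We use the following extension as a subroutine.

**Theorem 2.1** (Zhou et al., 2014, Corollary 4.4 and Theorem 4.5). *Given $N$ arms, $1\le k\le N$, an accuracy $a>0$ and $\beta\in(0,1)$, one can select $k$ arms with aggregate regret at most $a$, with probability at least $1-\beta$, using at most $O(Na^{-2}(1+\ln(1/\beta)/k))$ samples.*

We call this procedure OptMAI. It needs no samples when $a\ge1$ or $k=N$.

Chen et al. (2017) refine the worst-case bound using the gaps between the means. Their hardness parameter is still $n/\epsilon^2$ when all means are equal. Our savings require no gaps.

Closest in spirit is the work of Christ et al. (2025). They show that, with help from an untrusted prover, near-optimality of a strategy that spreads its weight over many arms can be verified with fewer pulls than learning requires. The uniform distribution on a pool is such a strategy, so the separation between checking and finding is theirs. Our algorithm receives only a pool, may change it, and must meet the tolerance $\epsilon$ without slack. To our knowledge, the transition in (1) is new.

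Several of our tools come from earlier work:

- Alternating between proposing and verifying a solution follows Karnin (2016).
- Our check uses the variational formula of Rockafellar & Uryasev (2000) and a version of the three-point search of Agarwal et al. (2011).
- It also uses multilevel nested sampling (Bujok et al., 2015; Giles & Haji-Ali, 2019). The basic multilevel bound at accuracy $\eta$ is $O(\eta^{-2}\ln^2(1/\eta))$, and it improves under regularity assumptions. We need the right dependence on $n/K$ and on the size of the regret without such assumptions, so we prove what we use.
- Section 5.3 adapts the iterated-logarithm phenomenon of Farrell (1964), using disjoint stopping windows as in Chen & Li (2015).

## 3 Algorithm

For disjoint sets $U$ and $D$, define
$$G_U(b)=\sum_{i\in U}(\theta_i-b)_+,\qquad H_D(b)=\sum_{i\in D}(b-\theta_i)_+ .$$
Their sum equals $|D|b+\sum_{i\in U\cup D}(\theta_i-b)_+-\theta(D)$. This is minimized when $b$ is the $|D|$-th largest mean in $U\cup D$. Therefore
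$$\min_b\big(G_U(b)+H_D(b)\big)=\max_{S\subseteq U\cup D,\ |S|=|D|}\theta(S)-\theta(D).\tag{2}$$
In particular, for a pool $T$, the function $F(b)=(G_{T^c}(b)+H_T(b))/K$ is convex and has slope at most $1$. Its minimum is $\mathcal L_T$, attained at the $K$-th largest mean $\theta_{(K)}$.

The main algorithm makes attempts with doubling budgets. Each attempt tries to improve $T_0$ and then checks the result.

**Algorithm 1: Warm**$(T_0,B_0,(\delta_k))$

1. For $k=0,1,\dots$, as long as $B_k=2^kB_0\le1$:
   - Let $\lambda_k=\ln(1/\delta_k)/K$, and let $g_k\in(0,1]$ solve $\lambda_k\psi(g_k)=B_k$.
   - If $B_k\ge K^{-1/2}$, let $T=\mathrm{Repair}(T_0,(1-g_k)\epsilon,B_k)$. Otherwise let $T=T_0$.
   - If $\mathrm{Audit}(T,\epsilon,g_k\epsilon/3,\delta_k)\le(1-g_k/2)\epsilon$, return $T$.
2. Return the output of OptMAI with accuracy $\epsilon$ and failure probability $\delta/2$.

Repair must handle two situations. The regret may come from a few large mistakes, which a coarse scan of all arms finds. It may also come from many small mistakes, of which a random sample contains a proportional share. Every call to OptMAI inside Repair has failure probability $0.01$.

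**Algorithm 2: Repair**$(T_0,\rho,f)$

1. Let $p=32f$. If $p\ge1$, run OptMAI on all arms with accuracy $\rho$ and return its output. Otherwise let $m=\lceil pK\rceil$.
2. Use OptMAI with accuracy $K\rho/(16m)$ to select $m$ arms $U_1\subseteq T_0^c$. Do the same in $T_0$, with each reward $X$ replaced by $1-X$, to select $m$ arms $D_1$.
3. Form $U_2\subseteq T_0^c$ and $D_2\subseteq T_0$ by including each arm independently with probability $p$. If $|U_2|>2pn$ or $|D_2|>2pK$, return $T_0$.
4. Let $U=U_1\cup U_2$ and $D=D_1\cup D_2$. Use OptMAI with accuracy $\rho/128$ to select a set $S$ of $|D|$ arms from $U\cup D$. Return $(T_0\setminus D)\cup S$.

Audit estimates $\min\{\mathcal L_T,R\}$ by minimizing $F$. Its sampling routines and their failure probabilities are specified in Appendix B.

**Algorithm 3: Audit**$(T,R,\eta,\beta)$

1. Find a left endpoint $b_0$ by Lemma B.3. Let $I=[b_0,1]$ and $c=1$. Let $s_0$ be the largest power of two that is at most $\eta/40$.
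2. For $s=1,\frac12,\dots,s_0$, repeat the following at most 15 times:
   - Let $b_1,b_2,b_3$ be the quartile points of $I$. Using Lemma B.2, estimate $\min\{F,R+26s\}$ to within $s$ at $b_1,b_2,b_3$ and $c$.
   - If the estimate at some $b_k$ exceeds the estimate at another of these four points by more than $3s$, delete the part of $I$ beyond $b_k$, as seen from that point. Otherwise set $c=b_2$ and move to the next $s$.
3. Return an estimate of $\min\{F(c),R\}$ to within $s_0$.

## 4 Bounding the Regret and the Expected Sample Complexity

The two subroutines have the following guarantees, proved in Appendices A and B.

**Lemma 4.1.** *Let $0<\rho\le1$ and $K^{-1/2}\le f\le1$. Repair takes at most $O(fn/\rho^2)$ samples. If $\mathcal L_{T_0}\le(1+f)\rho$, its output has regret at most $\rho$ with probability at least $0.9$.*

**Lemma 4.2.** *Let $0<\eta\le R\le1$ and $0<\beta\le1/2$. Audit takes at most*
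$$O\Big(\frac{n\ln(1/\beta)}{K\eta^2}\ln\frac{eR}\eta\Big)$$
*samples. With probability at least $1-\beta$, its output is within $\eta$ of $\min\{\mathcal L_T,R\}$.*

**Theorem 4.3.**

*(a) For every $r=(1+u)\epsilon\ge0$, there is an $(\epsilon,\delta)$-PAC algorithm of cost $O(\Phi(u)n/\epsilon^2)$.*

*(b) For $\lambda\le1$, there is an $(\epsilon,\delta)$-PAC algorithm that is not given $r$ and takes $O(\Gamma\,\Phi(u)n/\epsilon^2)$ samples in expectation on every instance, where $u=\mathcal L_{T_0}/\epsilon-1$.*

*Both algorithms always take at most $O((1+\lambda)n/\epsilon^2)$ samples.*

*Proof.* If $\lambda>1$, use OptMAI. Otherwise run Warm with the following parameters.

- For (a), take $\delta_k=2^{-k-2}\delta$ and $B_0=16\Phi(u)$.
- For (b), take $\delta_k=\delta/(2N)$ with $N=\lceil\log_2(2/\lambda)\rceil$, and $B_0=8\lambda_0$. There are at most $N$ attempts.

In (a) we have $\lambda_k\le2^{k+1}\lambda$ and $\Phi\ge\lambda$. So in both cases $B_k\ge8\lambda_k$, which gives $g_k<1/2$. By Lemmas 4.1 and 4.2, attempt $k$ takes $O(B_kn/\epsilon^2)$ samples. The final call to OptMAI obeys the same bound, with $k$ the first index for which $B_k>1$. The attempts and the final call together take $O(n/\epsilon^2)$ samples.

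An accurate audit accepts $T$ only if $\min\{\mathcal L_T,\epsilon\}\le(1-g_k/6)\epsilon$, which forces $\mathcal L_T<\epsilon$. The $\delta_k$ that are used sum to at most $\delta/2$, so the algorithm is PAC.

Now let $\mathcal L_{T_0}\le(1+u)\epsilon$. Call attempt $k$ *adequate* if $B_k\ge8(\lambda_k/\lambda)\Phi(u)$, that is, if $\lambda\psi(g_k)\ge8\Phi(u)$. Consider such an attempt.

- If $u\le-\kappa$, then $g_k\le|u|$, so $\mathcal L_{T_0}\le(1-g_k)\epsilon$ already.
- If $u>-\kappa$, then $g_k\le\kappa\le\Phi(u)$ and $B_k\ge\kappa\ge K^{-1/2}$, so Repair is run. Since $8\Phi(u)\le B_k\le1$,
$$(1+B_k)(1-g_k)\ge1+B_k/2-g_k\ge1+3\Phi(u)\ge1+u .$$

In both cases $\mathcal L_T\le(1-g_k)\epsilon$ with probability at least $0.9$, and an accurate audit then accepts. An adequate attempt therefore ends the algorithm with probability at least $7/8$, while budgets only double.

In (a) all attempts are adequate. In (b) they are adequate once $B_k\ge8(\lambda_0/\lambda)\Phi(u)$, and $\lambda_0/\lambda=O(\Gamma)$. Summing the geometric series proves both claims. ∎

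**Remark 4.4.** For $n/2<K<n$, complement the pool and replace each reward $X$ by $1-X$, as in Zhou et al. (2014). This replaces $(K,\epsilon)$ by $(n-K,\epsilon K/(n-K))$ and leaves $u$ unchanged. All our bounds transfer whenever $\epsilon K/(n-K)\le0.01$.

## 5 Matching Lower Bounds

All arms in this section are Bernoulli, and $\tau$ denotes the number of samples taken. We use the standard consequence of data processing that, for any event $\mathcal E$,
$$\mathrm{KL}(P\|P')\ge P(\mathcal E)\ln\frac1{P'(\mathcal E)}-\ln2 .\tag{3}$$

### 5.1 First Lower Bound: An Optimal Pool

The first bound is a variant of the second lower bound of Zhou et al. (2014).

**Lemma 5.1.** *When all means equal $1/2$, every $(\epsilon,\delta)$-PAC algorithm has $\mathbf E\tau=\Omega(\lambda n/\epsilon^2)$.*

*Proof.* Let $A$ be a uniformly random pool. Under $P$ all means are $1/2$. Under $P'$ the means in $A$ are raised by $5\epsilon$. The divergence between the two joint laws of $A$ and the run is $O(\epsilon^2(K/n)\mathbf E_P\tau)$.

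Let $\mathcal E$ be the event that the output contains at most $3K/4$ arms of $A$. Under $P$ the expected overlap is at most $K/2$, so $P(\mathcal E)\ge1/3$. Under $P'$ the event implies regret at least $5\epsilon/4$, so $P'(\mathcal E)\le\delta$. By (3), the divergence is at least $\ell/3-\ln2\ge\ell/6$. ∎

### 5.2 Second Lower Bound: A Pool Near the Tolerance

Recode the rewards as $\pm1$, with means $\mu_i=2\theta_i-1$. Let $g_0$ be a sufficiently small absolute constant, and fix $g$ with $\lambda^{1/3}/4\le g\le g_0$. Then
$$Kg^2\ge\ell/(64g),\tag{4}$$
so $K$ and $n$ are large. Let $\Delta_1<\dots<\Delta_L$ be the powers of two in $[g^{3/4}\epsilon,\,g^{1/2}\epsilon]$. Thus $L=\Theta(\ln(1/g))$ and $\Delta_1\ge800g\epsilon$. Put
$$\Delta_*=40\epsilon,\qquad w=\frac K{4nL},\qquad n'=\lfloor n/4\rfloor\ge n/5 .$$

Choose disjoint sets $A,B\subseteq T_0^c$ of size $n'$. For $0\le d\le\Delta_1/2$, the prior $P_d$ draws the means independently as follows.

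- An arm outside $A\cup B$ has $\mu_i=0$. This includes all of $T_0$.
- An arm in $A$ has $\mu_i=\Delta_*$ with probability $q$, and $\mu_i=-\Delta_*$ otherwise.
- An arm in $B$ has $|\mu_i|=\Delta_j$ with probability $w_j(d)=w(1-d/\Delta_j)$, with a uniform sign. Otherwise it has $\mu_i=0$.

Group $A$ supplies most of the regret of $T_0$, and its good arms are expensive to find. Group $B$ makes the exact regret hard to measure, while its means are too small to offer a cheap improvement.

Let $V=\frac1{2K}\sum_i(\mu_i)_+$. Choose $q$, independently of $d$, so that $\mathbf E_0V=(1+2g)\epsilon$. Group $B$ contributes at most $\Delta_L<\epsilon$ to this expectation, so $0<q\le4K\epsilon/(\Delta_*n')\le K/(2n)$. Moreover,
$$\mathbf E_dV=(1+2g)\epsilon-\frac{n'd}{16n}\le(1+2g)\epsilon-\frac d{80}.$$

Fix an $(\epsilon,\delta)$-PAC algorithm and a horizon $M$, and run the algorithm for at most $M$ samples. Call an arm $i\in B$ *exposed* if $\mu_i\ne0$ and some partial sum of its rewards reaches $1/|\mu_i|$ in absolute value. The *record* consists of the algorithm's random seed, its pulls and rewards, and the list of exposed arms with their means. The algorithm does not see this list.

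Let $P_d^M$ be the law of the record, and let $m_i=\mathbf E_0[\mu_i\mid\text{record}]$. Define
$$\mathcal E_M=\Big\{\tau\le M\text{ and the output }T\text{ satisfies }\sum_{i\in T}m_i\le Kg\epsilon\Big\}.$$
On this event the algorithm stops without having found a substantial improvement. Once it has stopped, neither the record nor $m_i$ depends on the horizon. Hence $\mathcal E_{M'}=\mathcal E_M\cap\{\tau\le M'\}$ for $M'\le M$.

**Lemma 5.2.** *There is an absolute constant $c>0$ such that the following hold for all $0\le d\le\Delta_1/2$.*

*(a) $P_d\big(\mathcal L_{T_0}\le(1+3g)\epsilon-d/80\big)\ge1-\delta$.*

*(b) $P_0(\mathcal E_M)\le3\delta$.*

*(c) $\mathrm{KL}(P_d^M\|P_0^M)=O(wd^2M)$.*

*(d) If $M\le cgn/\epsilon^2$, then $P_d(\mathcal E_M)\ge P_d(\tau\le M)-0.01$.*

The proof is in Appendix C. The logarithm in (1) comes from part (c). The two priors differ at $L$ scales, but the information per sample is proportional to the mass $w$ of a single scale.

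Suppose the algorithm has $\mathbf E\tau\le Q$ whenever $\mathcal L_{T_0}\le(1+3g)\epsilon-d/80$. Parts (a) and (d) and Markov's inequality give
$$100Q\le M\le cgn/\epsilon^2\quad\Longrightarrow\quad P_d(\mathcal E_M)\ge0.97 .\tag{5}$$

**Theorem 5.3.** *For every $r=(1+u)\epsilon\ge0$, every $(\epsilon,\delta)$-PAC algorithm has cost $\Omega(\Phi(u)n/\epsilon^2)$, even on Bernoulli instances.*

*Proof.* If $\lambda>1$, or $\kappa>g_0$, or $u\le-g_0$, then $\Phi(u)=O(\lambda)$ and Lemma 5.1 applies. The cost $Q$ is nondecreasing in $r$, so it remains to treat $\kappa\le|u|\le g_0$.

If $u>0$, take $g=u/4$ and $d=0$. Were $100Q\le cgn/\epsilon^2$, (5) would contradict Lemma 5.2(b). Hence $Q=\Omega(un/\epsilon^2)$.

If $u<0$, take $g=|u|$ and $d=320g\epsilon$, so that $(1+3g)\epsilon-d/80=r$. If $100Q>cgn/\epsilon^2$, we are done, because $g\ge\kappa\ge\Phi(u)$. Otherwise take $M=100Q$. By (3), (5) and Lemma 5.2(b),
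$$\mathrm{KL}(P_d^M\|P_0^M)\ge0.97\ln\frac1{3\delta}-\ln2\ge\frac\ell2 .$$
Lemma 5.2(c) now gives
$$Q=\Omega\Big(\frac\ell{wd^2}\Big)=\Omega\Big(\frac n{\epsilon^2}\cdot\frac{\lambda L}{g^2}\Big)=\Omega\Big(\frac n{\epsilon^2}\Phi(u)\Big).\qquad∎$$

### 5.3 Third Lower Bound: A Pool of Unknown Quality

**Theorem 5.4.** *Let $\lambda\le1$. Suppose an $(\epsilon,\delta)$-PAC algorithm satisfies $\mathbf E\tau\le\alpha\,\Phi(\mathcal L_{T_0}/\epsilon-1)\,n/\epsilon^2$ on every Bernoulli instance. Then $\alpha=\Omega(\Gamma)$.*

*Proof.* Lemma 5.1 gives $\alpha=\Omega(1)$. We may therefore assume that $\alpha\ge1$ and that $\lambda$ is below a small constant. Put $z=\alpha\ell$. We must show $z=\Omega(\ln\ln(1/\lambda))$, so assume $z\le\ln\ln(1/\lambda)$.

Take $g=\lambda^{1/4}\ge\kappa$ and any $d\in[400g\epsilon,\Delta_1/2]$. Then $(1+3g)\epsilon-d/80\le\epsilon-d/200$. By (1), instances where $T_0$ has at most this regret satisfy
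$$\mathbf E\tau=O(\alpha\lambda Ln/d^2)=O\big(z/(wd^2)\big).$$
Define
$$M_d=\frac{C_1z}{wd^2},\qquad M'_d=\frac{c_1}{wd^2},$$
with $C_1$ a large constant and $c_1$ a small one. The ratio of $M_d$ to $gn/\epsilon^2$ is $O(zL\lambda^{1/4})$, which is small. So (5) gives $P_d(\mathcal E_{M_d})\ge0.97$. Lemma 5.2(b,c) and Pinsker's inequality give $P_d(\mathcal E_{M'_d})\le0.2$.

It follows that $P_d(M'_d<\tau\le M_d)\ge1/2$. By (3) and Lemma 5.2(c),
$$P_0(M'_d<\tau\le M_d)\ge e^{-O(z)} .$$
The admissible values of $d$ span a ratio of at least $g^{-1/4}/800$, and $M_d/M'_d=O(z)$. Hence $\Omega(\ln(1/\lambda)/z)$ of these windows can be chosen disjoint. Their probabilities under $P_0$ sum to at most $1$, so $\ln(1/\lambda)\le e^{O(z)}$. ∎

## 6 Conclusions and Future Work

For $K\le n/2$ and $\epsilon,\delta\le0.01$, formula (1) gives the value of a warm start up to absolute constants. When $\ln(1/\delta)\le K$, the saving over the worst case can be as large as order $K/\ln(1/\delta)$, and no larger. When $\ln(1/\delta)\ge K$, a warm start saves only a constant factor.

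We have not optimized constants or run experiments. It remains open what the transition looks like when the pool must satisfy a matroid or matching constraint, where Repair can no longer exchange arms freely.

## A Proof of the Guarantee for Repair (Lemma 4.1)

The case $p\ge1$ is Theorem 2.1, so let $p<1$. Since $pK\ge32\sqrt K$, we have $m\le\min\{K,2pK\}$. Step 2 takes $O(np^2/\rho^2)$ samples. If step 4 is reached, then $|D|\le4pK$ and $|U\cup D|=O(pn)$, so it takes $O(pn/\rho^2)$ samples.

By the Chernoff bound, step 3 returns early with probability at most $2e^{-pK/3}<0.01$. Suppose it does not, and that all three calls to OptMAI succeed. By (2), the output $T$ satisfies
$$\theta(T)-\theta(T_0)\ge\min_b\big(G_U(b)+H_D(b)\big)-pK\rho/32 .\tag{6}$$
If $\mathcal L_{T_0}\le\rho/2$, this already gives $\mathcal L_T\le\rho$.

Otherwise, by continuity, choose $b^\circ\in[0,1]$ with $G_{T_0^c}(b^\circ)=H_{T_0}(b^\circ)$. By (2), both values are at least $K\rho/4$. We claim that $G_U(b^\circ)\ge pK\rho/16$, except with probability $0.01$. Let $a_i=(\theta_i-b^\circ)_+$ for $i\notin T_0$.

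*Case 1: the $m$ largest $a_i$ sum to at least $K\rho/8$.* Match $U_1$, in sorted order, with the best $m$ arms of $T_0^c$. The differences of the matched means are nonnegative and sum to at most $K\rho/16$. The map $x\mapsto(x-b^\circ)_+$ is 1-Lipschitz, so $G_{U_1}(b^\circ)\ge K\rho/16$.

*Case 2: they sum to less than $K\rho/8$.* The remaining $a_i$ then sum to at least $K\rho/8$, and each is at most $K\rho/(8m)\le\rho/(8p)$. Their sum over $U_2$ has mean at least $pK\rho/8$. By the Chernoff bound, it is less than half its mean with probability at most $e^{-p^2K/8}\le e^{-128}$.

This proves the claim, and the same argument gives $H_D(b^\circ)\ge pK\rho/16$. Since $G_U$ is nonincreasing and $H_D$ is nondecreasing, their sum is at least $pK\rho/16$ at every $b$. Now (6) gives
$$\mathcal L_T\le\mathcal L_{T_0}-p\rho/32=\mathcal L_{T_0}-f\rho\le\rho .$$
The failure probabilities sum to less than $0.1$. ∎

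## B Proof of the Guarantee for Audit (Lemma 4.2)

### B.1 Evaluating $F$ at One Point

Fix $T$ and $b\in[0,1]$. Replace each reward $X$ by the *signed reward* $X-b$ if the arm is outside $T$, and $b-X$ if it is inside. Let $y_i\in[-1,1]$ be the signed means, so that $F(b)=\frac1K\sum_i(y_i)_+$.

For positive integers $1/\Delta$ and $h$, the *$(\Delta,h)$-test* draws up to $4h/\Delta^2$ fresh signed rewards from an arm. It stops and fails at the first time $t\ge\Delta^{-2}$ at which their average is at most $\Delta$. If there is no such time, it passes.

**Lemma B.1.** *Let $x=y_i/\Delta$.*

*(a) The test fails with probability at most $\exp(-2(x-1)_+^2)$.*

*(b) If $x\le1/2$, it takes $O(\Delta^{-2})$ samples in expectation, and $(1+x^2)\Pr[\text{pass}]\le e^{-h}$.*

*Proof.* (a) We may assume $a=y_i-\Delta>0$. Let $X_1,X_2,\dots$ be the signed rewards. By Hoeffding's lemma, $\exp(4a\sum_{k\le t}(y_i-X_k)-2a^2t)$ is a supermartingale. At a failure it is at least $\exp(2a^2/\Delta^2)$. Apply Ville's inequality.

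(b) Let $z=4(1-x)^2\ge1$. By Hoeffding's inequality, the test survives time $t\ge\Delta^{-2}$ with probability at most $e^{-zt\Delta^2/2}$. Summing over $t$ bounds the expected length. The test passes with probability at most $e^{-2hz}$, and $1+x^2\le e^z$. ∎

**Lemma B.2.** *Let $s=2^{-J}$ for an integer $J\ge0$, let $R\ge s$, and let $0<\beta\le1/2$. There is a procedure that takes at most $O(\frac{n\ln(1/\beta)}{Ks^2}\ln\frac{eR}s)$ samples and has the following property. If at most $60K$ of the $y_i$ are positive, it estimates $\min\{F(b),R\}$ to within $s$ with probability at least $1-\beta$.*

*Proof.* It suffices to obtain error $O(s)$ with probability $3/4$. We can then shrink $s$ by a constant factor and take the median of $O(\ln(1/\beta))$ runs. For $0\le j\le J$, put
$$\Delta_j=2^js,\qquad h_j=\lceil\ln(n/K)\rceil+j,\qquad\omega_j=\min\{1,R/\Delta_j\},\qquad n_j=\lceil4^j\omega_jn/K\rceil .$$

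A *level-$j$ trial* picks a uniformly random arm. It runs the $(\Delta_k,h_k)$-tests for $k=J,J-1,\dots,j$, stopping at the first pass. If that pass is at $k=j$, it returns the average of $\Delta_j^{-2}$ fresh signed rewards. Otherwise it returns $0$. Let $\bar Z_j$ be the average of $n_j$ independent level-$j$ trials, and let $Z=\frac nK\sum_j\bar Z_j$.

For arm $i$, let $q_{ij}$ be the probability that all tests above $j$ fail. Let $p_{ij}\le q_{ij}$ be the probability that the first pass is at $j$. Put $x_{ij}=y_i/\Delta_j$, and call $(i,j)$ *large* if $x_{ij}>1/2$ and *small* otherwise.

Lemma B.1(a), applied to test $j+1$, gives $q_{ij}\le\exp(-2(x_{ij}/2-1)_+^2)$. This also holds for $j=J$, since $x_{iJ}\le1$. For fixed $i$, the $x_{ij}$ form a geometric sequence. Together with Lemma B.1(b), this gives
$$\sum_{j:\,(i,j)\text{ large}}q_{ij}(1+x_{ij}^2)=O(1),\qquad p_{ij}(1+x_{ij}^2)\le\frac Kne^{-j}\ \text{ for small }(i,j).\tag{7}$$

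*Bias.* We have $\mathbf EZ=\frac1K\sum_{i,j}y_ip_{ij}$. An arm with $y_i>0$ contributes at most $y_i\exp(-2(y_i/s-1)_+^2)\le2s$ to $K|\mathbf EZ-F(b)|$. Any other arm contributes at most $\sum_j\Delta_j|x_{ij}|p_{ij}=O(sK/n)$, by (7). So the bias is $O(s)$.

*Variance.* The fresh average has second moment at most $\Delta_j^2(1+x_{ij}^2)$. Hence
$$\operatorname{Var}Z\le\frac{s^2}K\sum_{i,j}\frac{p_{ij}(1+x_{ij}^2)}{\omega_j}.$$
For small pairs use $1/\omega_j\le2^j$. For large pairs use $1/\omega_j\le1+2y_i/R$. By (7), the variance is $O(s^2(1+F(b)/R))$.

Chebyshev's inequality now gives $|Z-F(b)|\le Cs(1+F(b)/R)$ with probability $7/8$, for a constant $C$. Return $Z$ clipped to $[0,R]$. On this event the error is at most $2Cs$. That is immediate if $F(b)\le R$ or $Cs>R$. In the remaining case, $Z\ge F(b)(1-Cs/R)-Cs\ge R-2Cs$.

*Samples.* Test $k$ can occur in $\sum_{j\le k}n_j=O(4^k\omega_kn/K)$ trials. In each, its expected cost is
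$$O(\Delta_k^{-2})\Big(1+\frac{h_k}n\sum_{i:\,(i,k)\text{ large}}q_{ik}\Big).$$
By (7), the expected total, including the fresh averages, is
$$O\Big(\frac n{Ks^2}\Big)\Big(\sum_k\omega_k+\frac Kn\max_k\omega_kh_k\Big)=O\Big(\frac n{Ks^2}\ln\frac{eR}s\Big).$$
Here we used $k\omega_k\le\sum_j\omega_j=O(\ln(eR/s))$. Abort, returning $0$, at eight times this bound. This adds at most $1/8$ to the failure probability and makes the sample bound unconditional. ∎

### B.2 Minimizing $F$

**Lemma B.3.** *Using $O(\frac{n\ln(1/\beta)}{K\eta^2})$ samples, one can find $b_0\in[0,1]$ such that, with probability at least $1-\beta/4$, we have $b_0\le\theta_{(K)}+\eta/4$ and at most $59K$ means exceed $b_0$.*

*Proof.* If $n\le59K$, take $b_0=0$. Otherwise draw $\lfloor n/(10K)\rfloor\ge n/(12K)$ arms with replacement. Their largest mean lies in $[\theta_{(59K)},\theta_{(K)}]$ with probability at least $0.9-e^{-59/12}>0.89$.

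Use Theorem 2.1 with $k=1$, followed by averaging, to estimate this largest mean to within $\eta/8$ with probability $0.9$. This takes $O(n/(K\eta^2))$ samples. Add $\eta/8$ to the estimate. Take the median of $O(\ln(1/\beta))$ repetitions and clip it to $[0,1]$. ∎

*Proof of Lemma 4.2.* In the phase $s=2^ks_0$, give each of the at most 60 evaluations failure probability $2^{-k}\beta/500$. Give the last evaluation failure probability $\beta/4$. With Lemma B.3, the total is at most $\beta$. Phase $k$ costs $O((k+1)4^{-k})$ times the claimed sample bound, and these factors are summable.

Assume nothing fails. On $I_0=[b_0,1]$, at most $60K$ signed means are positive. So Lemma B.2 applies there, and $F\le60$. Let $F^*=\min_{I_0}F$. Since $F$ has slope at most $1$,
$$\mathcal L_T\le F^*\le\mathcal L_T+\eta/4 .$$
If $F^*>R$, or if $I_0$ is a single point, the output is accurate for every $c\in I_0$. So assume neither holds.

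Let $W_s=\{b\in I_0:F(b)\le F^*+s\}$. By convexity, $|W_{ts}|\le t|W_s|$ for $t\ge1$. We show that at the start of phase $s$,
$$W_s\subseteq I,\qquad|I|\le60|W_s|,\qquad F(c)\le F^*+20s .\tag{8}$$
This holds for $s=1$, because $W_{60}=I_0$ and $F(1)\le1$.

Suppose a deletion is triggered by $b_k$ and another point $b'$. Their clipped values differ by more than $s$, so $F(b_k)>F(b')+s$. By convexity, no deleted point lies in $W_s$. Each deletion removes at least a quarter of $I$, and $(3/4)^{15}<1/60$. So some round of the phase makes no deletion.

In that round, the clipped value at each $b_k$ is at most $F(c)+5s\le R+25s$, so it equals $F(b_k)$. Hence $F(b_1),F(b_3)\le F(b_2)+5s$. Convexity then gives $F\ge F(b_2)-10s$ on $I$, so
$$F(b_2)\le F^*+10s .$$
It follows that $[b_1,b_3]\subseteq W_{15s}$, and therefore $|W_{s/2}|\ge|I|/60$. This proves (8) for $s/2$.

After the last phase, $F(c)\le F^*+10s_0\le\mathcal L_T+\eta/2$. The final evaluation adds an error of at most $\eta/40$. ∎

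## C Proof of the Properties of the Hard Priors (Lemma 5.2)

**Part (a).** Call an instance *regular* under $P_d$ if at most $K$ of the $\mu_i$ are positive and $|V-\mathbf E_dV|\le g\epsilon$.

The expected number of positive $\mu_i$ is at most $n'(q+wL/2)\le K/4$. Also, $V$ is a sum of independent terms in $[0,\Delta_*/(2K)]$, with total variance at most $\Delta_*^2/(16K)$. By the Chernoff and Bernstein bounds and (4), the instance is irregular with probability at most
$$e^{-K/3}+2e^{-Kg^2/800}\le\delta .$$
On a regular instance, an optimal pool consists of all positive arms, completed by arms of $T_0$. Therefore every pool satisfies
$$\mathcal L_T=V-\frac1{2K}\sum_{i\in T}\mu_i .\tag{9}$$
In particular $\mathcal L_{T_0}=V$, which proves (a).

**The likelihood of a record.** Let $t_i$ be the number of pulls of arm $i$. Let $S_i$ be the sum of its rewards $X_{ik}$, and let $S_i^*$ be their largest absolute partial sum. Put $Y_i=((S_i^*)^2+t_i)^{1/2}$.

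Given the seed, the probability of a feasible record is a product of one factor per arm. Consequently the means are independent given the record. Only the factors of arms in $B$ depend on $d$. For $i\in B$, define
$$\Lambda_{ij}=\frac12\sum_{\sigma=\pm1}\prod_{k\le t_i}(1+\sigma\Delta_jX_{ik})=(1-\Delta_j^2)^{t_i/2}\cosh(S_i\operatorname{artanh}\Delta_j),$$
and let $\tilde\Lambda_{ij}=\Lambda_{ij}\mathbf 1\{S_i^*<1/\Delta_j\}$. The second expression gives $\Lambda_{ij}\ge1-\Delta_j^2t_i$. The first, with $1+x\le e^x$, gives $\Lambda_{ij}\le\cosh(\Delta_jS_i)$. Considering both values of the indicator, we get
$$|\tilde\Lambda_{ij}-1|\le\min\{1,\Delta_j^2Y_i^2\}.\tag{10}$$

Relative to fair coin flips, the factor of an unexposed arm is
$$Z_i(d)=1+\sum_jw_j(d)(\tilde\Lambda_{ij}-1)\in[7/8,\,9/8],$$
since $wL\le1/8$. For an exposed arm with $|\mu_i|=\Delta_j$, the factor $Z_i(d)$ is $w_j(d)$ times a quantity that does not depend on $d$.

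Fix $i\in B$, and let $P^\circ$ be $P_d$ conditioned on $\mu_i=0$. On records where $i$ is unexposed, $P_d$ has density $Z_i(d)$ with respect to $P^\circ$. Under $P^\circ$, the reward sum of arm $i$ is a martingale with quadratic variation $t_i$. Doob's inequality and $P_d(\mu_i=0)\ge7/8$ give
$$\mathbf E^\circ Y_i^2\le5\,\mathbf E^\circ t_i\le6\,\mathbf E_dt_i .\tag{11}$$
When the absolute sum first reaches the integer $1/\Delta_j$, the likelihood ratio of $|\mu_i|=\Delta_j$ against $\mu_i=0$ is at most $\cosh1<2$. Changing measure at that time gives
$$P_d(i\text{ exposed},\ |\mu_i|=\Delta_j)\le2w\,P^\circ(S_i^*\ge1/\Delta_j).\tag{12}$$

**Part (b).** Under $P_0$, condition on a record in $\mathcal E_M$. The $\mu_i$ are independent, with means $m_i$ and $|\mu_i|\le\Delta_*$. By Chebyshev's inequality and (4), we have $\sum_{i\in T}\mu_i<2Kg\epsilon$ with probability at least $1-1600/(Kg^2)\ge3/4$.

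If the instance is also regular, (9) gives $\mathcal L_T>(1+g)\epsilon-g\epsilon=\epsilon$. The algorithm errs with probability at most $\delta$, and the instance is irregular with probability at most $\delta$. So $\frac34P_0(\mathcal E_M)\le2\delta$.

**Part (c).** Let $\xi_i=Z_i(0)/Z_i(d)\ge1/2$. This is the likelihood ratio for changing the prior of arm $i$ alone, so $\mathbf E_d\xi_i=1$. Since $-\ln\xi\le1-\xi+(\xi-1)^2$ for $\xi\ge1/2$,
$$\mathrm{KL}(P_d^M\|P_0^M)=\sum_{i\in B}\mathbf E_d[-\ln\xi_i]\le\sum_{i\in B}\mathbf E_d(\xi_i-1)^2 .$$

If $i$ is exposed with $|\mu_i|=\Delta_j$, then $|\xi_i-1|\le2d/\Delta_j$. By (12), such records contribute at most
$$8wd^2\,\mathbf E^\circ\sum_j\Delta_j^{-2}\,\mathbf 1\{\Delta_j^{-1}\le S_i^*\}=O(wd^2\,\mathbf E^\circ Y_i^2),$$
because the sum is geometric. If $i$ is unexposed, (10) gives
$$|Z_i(0)-Z_i(d)|\le wd\sum_j\min\{\Delta_j^{-1},\Delta_jY_i^2\}\le4wdY_i .$$
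Such records contribute $O(w^2d^2\,\mathbf E^\circ Y_i^2)$. Now apply (11) and $\sum_it_i\le M$.

**Part (d).** Every pool $T$ satisfies
$$\sum_{i\in T}m_i\le\sum_{i\in A}(m_i)_++\Big(K\sum_{i\in B}m_i^2\Big)^{1/2}.\tag{13}$$
We bound the expectation of each term under $P_d$.

*Group $A$.* The posterior of an arm $i\in A$ does not depend on $d$. Put $\gamma=(1+\Delta_*)/(1-\Delta_*)\le7/3$. Then $m_i>0$ requires $\gamma^{S_i}>(1-q)/q\ge3$.

Let $a$ be the least integer with $\gamma^a\ge3$. Thus $\gamma^a\le7$ and $a=\Omega(1/\Delta_*)$. Let $\mathcal R_i$ be the event that the reward sum of arm $i$ reaches $a$. When $m_i>0$, the posterior probability of $\mu_i=\Delta_*$ exceeds $1/2$. Hence
$$P_d(m_i>0)\le2q\,P_d(\mathcal R_i\mid\mu_i=\Delta_*)\le14q\,P_d(\mathcal R_i\mid\mu_i=-\Delta_*),$$
where the second step changes measure at the hitting time.

Given $\mu_i=-\Delta_*$, the centered reward sum is a martingale that dominates the uncentered sum. By Kolmogorov's inequality, the last probability is at most
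$$\mathbf E_d[t_i\mid\mu_i=-\Delta_*]/a^2=O(\Delta_*^2\,\mathbf E_dt_i).$$
So the first term of (13) has expectation $O(q\Delta_*^3M)=O(cKg\epsilon)$.

*Group $B$.* For an unexposed arm,
$$|m_i|=\frac w{Z_i(0)}\Big|\sum_j\Delta_j\tilde\Lambda_{ij}\tanh(S_i\operatorname{artanh}\Delta_j)\Big|=O(w\Delta_L^2Y_i).$$
For an exposed arm, $m_i=\mu_i$. By (12) and Markov's inequality, exposed records contribute at most $2w\sum_j\Delta_j^4\,\mathbf E^\circ Y_i^2$ to $\mathbf E_dm_i^2$. With (11), we get
$$\mathbf E_d\sum_{i\in B}m_i^2=O(w\Delta_L^4M)=O(cKg^3\epsilon^2).$$
So the second term of (13) has expectation $O(\sqrt c\,Kg\epsilon)$.

For a small enough constant $c$, the right side of (13) has expectation at most $0.01\,Kg\epsilon$. Markov's inequality proves (d). ∎
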